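# Sequential Nonparametric Estimation with a Cost of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in Gaussian white noise is to be estimated sequentially so as to minimize the mean integrated squared error plus $c\le1$ times the mean sample size. Suppose that $M\ge2$ linear estimates are given, with operator norms at most 1 and squared Hilbert–Schmidt norms at most $D\ge1$. An oracle that knows the signal selects the best estimate and the best sample size. We construct a procedure whose total risk exceeds that of the oracle by at most $C\sqrt{c\ln(MD)}$, for every square integrable signal. This order is optimal in the worst case over such families. A single procedure is also sharp minimax over all Sobolev ellipsoids of all orders $\alpha>0$, whereas estimation with assigned risk requires $\gamma<\alpha\le2\gamma$ for a known $\gamma$. If the integrated squared error is raised to a power $m\ge1$, then sharp adaptation to the radius and to $\alpha\in[\gamma,\beta]$ is possible if and only if $(m-1)\beta<2m\gamma+\frac12$. The oracle inequality extends to kernel estimates of a density with a known bound, provided that the bandwidths are not too small.

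*AMS subject classifications.* Primary 62L12, 62G05; secondary 62C20, 62G07.

*Key words and phrases.* Stopping time, sampling cost, adaptation, oracle inequality, regret.

## 1. Introduction

When the sample size $n$ is fixed, ignorance of the smoothness of a curve costs nothing asymptotically. Let $\varphi_1,\varphi_2,\dots$ be the trigonometric basis of $L_2(0,1)$, ordered by frequency. Write $\theta_j=\langle f,\varphi_j\rangle$ and

$$\mathscr F(\alpha,Q)=\Big\{f:\ \sum_{j\ge1}s_j\theta_j^2\le Q\Big\},\qquad s_j=1+(2\pi\lfloor j/2\rfloor)^{2\alpha}.$$

Pinsker (1980) shows that the minimax mean integrated squared error (MISE) of filtering over this class is $Pn^{-2\alpha/(2\alpha+1)}(1+o(1))$, where

$$P=[(2\alpha+1)Q]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}.$$

Efromovich and Pinsker (1984) attain this risk without knowing $\alpha$ or $Q$.

Choosing $n$ from the data is harder. Efromovich (1995) minimizes the mean stopping time subject to an assigned MISE. He proves that sharp adaptation is possible exactly when $\gamma<\alpha\le2\gamma$ for a known $\gamma\ge\frac12$. The same factor of two limits honest confidence balls [see Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013)]. These results suggest that a statistician who knows little about the smoothness cannot decide when to stop.

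This paper shows that the decision can be made almost optimally in the other classical formulation of sequential estimation, that of Robbins (1959). Each observation costs $c$, and a stopping time $\tau$ with a terminal estimate $\hat f$ has the *total risk*

$$R_c(f)=E_f\{\|\hat f-f\|^2+c\tau\}.\tag{1.1}$$

For known $\alpha$ and $Q$, this is the Lagrangian form of the problem with assigned risk. For unknown $\alpha$ the two problems have different answers.

Our main result assumes no smoothness. A linear estimate defined by an operator $A$ has MISE $\|Af-f\|^2+|A|^2/n$, where $|A|$ is the Hilbert–Schmidt norm. An oracle that knows $f$, and chooses both a real $n>0$ and one of $A_1,\dots,A_M$, therefore has total risk

$$R_c^*(f)=\min_{k\le M}\big\{\|A_kf-f\|^2+2\sqrt c\,|A_k|\big\}.\tag{1.2}$$

If the $A_k$ are contractions and $|A_k|^2\le D$, then our procedure satisfies

$$R_c(f)\le R_c^*(f)+C\sqrt{c\ln(MD)}\qquad\text{for all }f\in L_2.\tag{1.3}$$

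Estimating a single normal mean has total risk $2\sqrt c$. Thus, up to the logarithm, learning how to smooth and when to stop costs as much as one extra parameter. The order of the remainder is optimal, and two-stage procedures can incur a remainder of order $\sqrt c\,D^{1/6}$.

A version of (1.3) yields one procedure that attains the minimax constant for all $\alpha>0$ and $Q>0$. We also show how this fits with the factor of two. For the loss $\|\hat f-f\|^{2m}$, $m\ge1$, sharp adaptation over $\alpha\in[\gamma,\beta]$ and $Q>0$ is possible if and only if

$$(m-1)\beta<2m\gamma+\tfrac12.\tag{1.4}$$

The condition is void for $m=1$, and it holds for every $m$ exactly when $\beta\le2\gamma$.

The underlying idea can be seen on a block of $d$ coefficients with total energy $e$. Detecting such a block takes about $\sqrt d/e$ observations [see Ingster (1982)]. Under an assigned risk, every block whose energy exceeds that risk must be detected, however large $d$ is. This is the source of the factor of two. Under (1.1), ignoring the block costs $e$, and estimating it costs $2\sqrt{cd}$. Only blocks with $e$ at least of order $\sqrt{cd}$ matter, and these are detected with about $c^{-1/2}$ observations *for every $d$*.

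This argument loses constant factors, and (1.3) needs more. We aggregate the estimates by a convex criterion whose first-order condition compares the present loss with the risk of each $A_k$ at all sample sizes, including those never reached.

Robbins's problem has been studied mainly for a parameter of fixed dimension [see Woodroofe (1985) and Ghosh, Nickerson and Sen (1987)]. For fixed $n$, oracle inequalities with leading constant one are due to Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018). Our criterion modifies that of Bellec, which uses the $Q$-aggregation penalty [see Dai, Rigollet and Zhang (2012)]. We also use a form of Tukey's (1977) twicing. Kong and Valiant (2018) show that the performance of a linear model can be estimated long before the model can be fitted, and Foster, Krishnamurthy and Luo (2019) exploit this for model selection in bandits. Viering and Loog (2023) review the choice of a sample size by extrapolating learning curves. We know of no earlier inequality like (1.3), in which the oracle chooses the sample size as well as the smoother.

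Section 2 contains the results and the procedure. The proofs are in Section 3.

## 2. Filtering with a cost of observations

We observe $dY(t)=f(t)\,dt+dW(t)$, where $W$ is a standard Wiener process and $f$ has period one. Each period is one observation. The average of $n$ observations is $Y_n=f+\eta_n$, where the coordinates $\langle\eta_n,\varphi_j\rangle$ are independent $N(0,1/n)$ variables. A *procedure* is a stopping time $\tau$ together with an estimate $\hat f$ based on the first $\tau$ observations.

Throughout, $0<c\le1$. The operator norm of $A$ is $\|A\|$ and its adjoint is $A^*$. A *family* consists of $M\ge2$ Hilbert–Schmidt operators $A_k$ with $\|A_k\|\le1$. They need not be symmetric or commute.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every family and every $\delta\in(0,1]$, the procedure* (2.5)–(2.7) *satisfies*

$$R_c(f)\le(1+\delta)R_c^*(f)+C\sqrt{c\ln(M/\delta)}\qquad\text{for all }f\in L_2.\tag{2.1}$$

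*If $D\ge1$, $\max_k|A_k|^2\le D$ and $\delta=D^{-1/2}$, then it also satisfies*

$$R_c(f)\le R_c^*(f)+C\sqrt{c\ln(MD)}\qquad\text{for all }f\in L_2.\tag{2.2}$$

Both remainders have the optimal order. Call a procedure *two-stage* if, for some fixed $N$, we have $\tau\ge N$ and $\tau$ is determined by the first $N$ observations.

**Theorem 2.2.** *There is an absolute constant $C$ with the following properties. Let $D\ge1$ and $\delta=D^{-1/2}$.*

(i) *For every $M\ge2$ there is a family with $\max_k|A_k|^2\le D$ such that every procedure satisfies*
$$\sup_f\{R_c(f)-(1+\delta)R_c^*(f)\}\ge C^{-1}\sqrt{c\ln(MD)}.$$

(ii) *There is a family with $M=3$ and $\max_k|A_k|^2\le D$ such that every two-stage procedure satisfies*
$$\sup_f\{R_c(f)-R_c^*(f)\}\ge C^{-1}\sqrt c\,D^{1/6}.$$

We turn to Sobolev classes. For $m\ge1$, set $R_{c,m}(f)=E_f\{\|\hat f-f\|^{2m}+c\tau\}$ and

$$V_{c,m}(\alpha,Q)=\min_{n>0}\big\{(Pn^{-2\alpha/(2\alpha+1)})^m+cn\big\}.\tag{2.3}$$

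In particular,

$$V_{c,1}(\alpha,Q)=\frac{4\alpha+1}{2\alpha}\Big(\frac{2\alpha P}{2\alpha+1}\Big)^{(2\alpha+1)/(4\alpha+1)}c^{2\alpha/(4\alpha+1)}.$$

A procedure, indexed by $c$, is *sharp* at $(\alpha,Q)$ if

$$\sup_{f\in\mathscr F(\alpha,Q)}R_{c,m}(f)\le(1+o(1))V_{c,m}(\alpha,Q)\qquad\text{as }c\to0.$$

Lemma 3.2 shows that no procedure does better, even if it knows $\alpha$ and $Q$. Define also the total risk of the best monotone filter,

$$R_c^{\rm mon}(f)=\inf_{1\ge\lambda_1\ge\lambda_2\ge\dots\ge0}\Big\{\sum_j(1-\lambda_j)^2\theta_j^2+2\sqrt c\,|\lambda|\Big\},\qquad|\lambda|^2=\sum_j\lambda_j^2.$$

**Theorem 2.3.** (i) *For $\delta\in(0,1]$ and $c\le1/16$ there is a procedure such that*
$$R_c(f)\le(1+\delta)R_c^{\rm mon}(f)+C_\delta\sqrt{c\ln\ln(1/c)}\qquad\text{whenever }\|f\|^2\le1/c.$$
*Here $C_\delta$ depends only on $\delta$. As $c\to0$, the order of the remainder cannot be reduced, even for $\|f\|\le1$.*

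(ii) *For $m=1$ there is a procedure, depending only on $c$, that is sharp at every $(\alpha,Q)\in(0,\infty)^2$.*

**Theorem 2.4.** *Let $m\ge1$ and $0<\gamma\le\beta<\infty$ be given. A procedure that is sharp at all $(\alpha,Q)\in[\gamma,\beta]\times(0,\infty)$ exists if and only if* (1.4) *holds.*

The linearity of the competing estimates matters. Over the Besov body $\mathscr B=\{f:\sum_jj^{1/2}|\theta_j|\le1\}$, nonlinear estimates have MISE $O(n^{-2/3})$ [see Donoho and Johnstone (1998)]. Hence a total risk of order $c^{2/5}$ is attainable there.

**Proposition 2.1.** *If $R_c(0)=o(c^{7/15})$, then $c^{-2/5}\sup_{f\in\mathscr B}R_c(f)\to\infty$. Consequently, no procedure is rate optimal over both $\mathscr B$ and a class $\mathscr F(\alpha,Q)$ with $\alpha>7/2$.*

Gaussian noise, on the other hand, is not essential. Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. For kernels $K_1,\dots,K_M$, put $\tilde f_{k,n}(x)=n^{-1}\sum_{i\le n}K_k(x-X_i)$.

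**Theorem 2.5.** *Let $L\ge1$, $M\ge2$ and $\delta\in(0,1]$ be given. Suppose that the Fourier transform $\int K_k(x)e^{i\langle u,x\rangle}dx$ of each kernel has modulus at most 1, and that*

$$\|K_k\|_1\le L,\qquad\sup_x|K_k(x)|\le\frac{L\|K_k\|_2}{\sqrt c\,\ln(M/\delta)}<\infty.\tag{2.4}$$

*Then there is a procedure for which the conclusions of Theorem 2.1 hold for all densities $f\le L$, with $|A_k|$ replaced by $\|K_k\|_2$, with $C$ depending only on $L$, and with*
$$R_c^*(f)=\min_k\inf_n\{E_f\|\tilde f_{k,n}-f\|^2+cn\}.$$

For a fixed bounded kernel with bandwidth $h$, the second condition in (2.4) asks that $h^d$ be at least of order $c\ln^2(M/\delta)$. Up to the logarithm, this excludes only bandwidths whose total risk does not tend to zero.

We now construct the procedure of Theorem 2.1. First enlarge the family by setting, for $k\le M$,

$$A_{M+k}=A_k+A_kA_k^*(I-A_k),\qquad a_k=|A_k|,\qquad a_{M+k}=3|A_k|.$$

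Then $|A_j|\le a_j$ and $\|A_j\|\le3$ for all $j\le2M$. For a probability vector $w=(w_1,\dots,w_{2M})$, write $A_w=\sum w_jA_j$ and $a_w=\sum w_ja_j$. Define the statistics

$$\Psi_n(A)=\|AY_n\|^2-2\big[\langle Y_n,AY_n\rangle-n^{-1}\operatorname{tr}A\big],\qquad U_n(A)=\|AY_n\|^2-n^{-1}|A|^2.$$

The first is Mallows's criterion, and the second is unbiased for $\|Af\|^2$. If $A$ has infinite rank, the bracket is understood as the mean square limit of its finite-dimensional versions.

Observations are taken in batches. With a large absolute constant $C_1\ge1$, put

$$\varepsilon=\delta/100,\qquad \ell=\ln(M/\varepsilon),\qquad n_1=\lceil C_1\sqrt{\ell/c}\,\rceil,$$
$$n_i=in_1,\qquad p_i=\varepsilon+1/i,\qquad t_i=p_i\sqrt c\,n_i.$$

At stage $i\ge2$, let $w$ minimize

$$\Psi_{n_i}(A_w)+\frac12\sum_jw_jU_{n_i}(A_j-A_w)+\frac{\varepsilon a_w^2+t_ia_w}{n_i}\tag{2.5}$$

over all probability vectors. This is a convex quadratic program, and we take the minimizer of least Euclidean norm. Set

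$$\hat f_i=A_wY_{n_i},\qquad q_i^2=|A_w|^2+\varepsilon a_w^2,\qquad T_i=(1+p_i)^3\Big(\frac{q_i}{\sqrt c\,n_i}+p_i\Big).\tag{2.6}$$

Note that $T_2>1$. The procedure is

$$\hat\imath=\min\{i\ge3:T_i\le1\},\qquad\tau=n_{\hat\imath},\qquad\hat f=\vartheta\hat f_{\hat\imath-1}+(1-\vartheta)\hat f_{\hat\imath},\tag{2.7}$$

where $\vartheta\in[0,1]$ solves $\vartheta T_{\hat\imath-1}+(1-\vartheta)T_{\hat\imath}=1$.

The quantity $q_i^2/n_i^2$ measures the variance that one more observation would remove. As in Robbins's rule, sampling stops when this quantity, here slightly inflated, falls below $c$. The error $\|\hat f-f\|$ itself is never estimated.

## 3. Proofs

Generic positive constants are denoted by $C$. We drop the index $n$ when it is fixed. Write $Z(B)=\langle\eta,B\eta\rangle-n^{-1}\operatorname{tr}B$. For fixed $v$, $B$ and $y>0$, each of the inequalities

$$\sqrt n\,|\langle\eta,v\rangle|\le\sqrt2\,y\|v\|,\qquad n|Z(B)|\le2y|B|+2y^2\|B\|\tag{3.1}$$

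fails with probability at most $2e^{-y^2}$. For the second, see Bellec (2018), Lemma 3.1; it passes to Hilbert–Schmidt operators by taking limits.

**Proof of Theorem 2.1.** Fix $f$. For $k\le2M$, put $b_k=\|f-A_kf\|^2$ and $v_k=A_k^*(f-A_kf)$. The functional $\Lambda(A)=\langle\eta,Af\rangle+Z(A)$ is linear in $A$. Expanding the squares gives

$$\begin{aligned}\|AY-f\|^2&=\Psi(A)+\|f\|^2+2\Lambda(A),\\ \|A_kY-f\|^2&=b_k+n^{-1}|A_k|^2-2\langle\eta,v_k\rangle+Z(A_k^*A_k).\end{aligned}\tag{3.2}$$

*Step 1: the noise.* For $j,k\le2M$ and $B=A_j-A_k$, define

$$\begin{aligned}G_{jk}&=2\Lambda(B)-\tfrac12U(B)+Z(A_k^*A_k)\\&=\langle\eta,(2I-B^*)Bf\rangle-\tfrac12\|Bf\|^2+Z\big(2B-\tfrac12B^*B+A_k^*A_k\big).\end{aligned}\tag{3.3}$$

Let $\nu_n$ be the smallest $\nu\ge0$ such that, for all $j,k\le2M$,

$$nG_{jk}\le\nu(a_j+a_k)+\nu^2,\qquad|\langle\eta,v_k\rangle|\le\nu\|v_k\|/\sqrt n+\nu^2/n.\tag{3.4}$$

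We have $\|(2I-B^*)Bf\|\le8\|Bf\|$. So, when (3.1) holds, the first two terms in the second line of (3.3) add up to at most $Cy^2/n$. The operator inside $Z$ has Hilbert–Schmidt norm at most $8(a_j+a_k)$ and operator norm at most 39. Therefore $\nu_n\le Cy$ outside an event of probability $CM^2e^{-y^2}$. Taking $y^2$ to be a large multiple of $\ell\sqrt z$, we obtain an absolute constant $C_0$ such that

$$P_f\{\nu_n>C_0z\sqrt\ell\}\le e^{-\ell\sqrt z},\qquad z\ge1,\quad n\ge n_1.\tag{3.5}$$

The rest of the proof uses no other distributional property of the noise.

Put $\Delta_i=(\nu_{n_i}-t_i)_+$, and note that $t_i\ge C_1\sqrt\ell(1+\varepsilon i)$ and $\ell\ge1$. For $C_1\ge C_0$, inequality (3.5) gives

$$P_f\{\Delta_i>y\}\le\exp\Big\{-\tfrac12\Big(\ell\sqrt{C_1/C_0}+\sqrt{\varepsilon i}+\sqrt{y/C_0}\Big)\Big\}.$$

Integrate over $y$ and sum over $i$. Since $e^{-\ell}\le\varepsilon\le0.01$, a sufficiently large $C_1$ yields

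$$E_f\sum_{i\ge2}(\Delta_i+\Delta_i^2)\le C\varepsilon^{-1}\exp\big\{-\tfrac12\ell\sqrt{C_1/C_0}\big\}\le\varepsilon.\tag{3.6}$$

*Step 2: the first-order condition.* Fix a stage $i$, drop its index from $n,p,t,q,\Delta$, and write $\nu=\nu_{n_i}$. Let $w$ be the minimizer of (2.5), and put $S=\sum_jw_jU(A_j-A_w)$. Since $U$ is a quadratic form,

$$\sum_jw_jU(A_j-A_k)=S+U(A_k-A_w).$$

Differentiate at $w$ toward the $k$th vertex of the simplex. The derivative of $S$ is $U(A_k-A_w)-S$. The derivative of $\Psi(A_w)$ is

$$\Psi(A_k)-\Psi(A_w)-U(A_k-A_w)-n^{-1}|A_k-A_w|^2.$$

The derivative of (2.5) is nonnegative, so

$$\Psi(A_w)\le\Psi(A_k)-\frac{|A_k-A_w|^2}{n}-\frac12\sum_jw_jU(A_j-A_k)+\frac{(2\varepsilon a_w+t)(a_k-a_w)}{n}.$$

Now apply (3.2) and the inequality $|A_k|^2-|A_k-A_w|^2\le2a_k|A_w|-|A_w|^2$. This gives

$$\begin{aligned}\|\hat f_i-f\|^2+\frac{q^2+\varepsilon a_w^2}{n}\le{}&b_k+\frac{2a_k(|A_w|+\varepsilon a_w)+t(a_k-a_w)}{n}\\&-2\langle\eta,v_k\rangle+\sum_jw_jG_{jk}.\end{aligned}$$

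The variance $|A_k|^2/n$ of the competitor has cancelled exactly. This is why the penalty in (2.5) uses the unbiased statistic $U$.

By the Cauchy–Schwarz inequality, $|A_w|+\varepsilon a_w\le\sqrt{1+\varepsilon}\,q\le(1+p)q$. Also, $(\nu-t)a_w-\varepsilon a_w^2\le\Delta^2/\varepsilon$. Using (3.4), we conclude that for every $k\le2M$,

$$\|\hat f_i-f\|^2+\frac{q^2}{n}\le b_k+\frac{2(1+p)q+t+\nu}{n}\,a_k+\frac{2\nu\|v_k\|}{\sqrt n}+\frac{3\nu^2+\Delta^2/\varepsilon}{n}.\tag{3.7}$$

*Step 3: removing the term with $v_k$.* This term comes from $\langle\eta,v_k\rangle$, which need not have mean zero at a stopping time. The added operators serve to cancel it.

Let $k\le M$ attain the minimum in (1.2), and write $A,a,b,v$ for $A_k,a_k,b_k,v_k$. Then

$$f-A_{M+k}f=(I-AA^*)(f-Af),\qquad v_{M+k}=\big(I+(I-A^*)A\big)(I-A^*A)v.$$

It follows that

$$b_{M+k}=b-2\|v\|^2+\|Av\|^2\le b-\|v\|^2,\qquad\|v_{M+k}\|\le3\|v\|.$$

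Average (3.7) over the indices $k$ and $M+k$, with weights $1-p$ and $p$. Since $6\nu\|v\|/\sqrt n\le p\|v\|^2+9\nu^2/(pn)$, we get

$$\|\hat f_i-f\|^2+\frac{q^2}{n}\le b+(1+2p)\frac{2(1+p)q+t+\nu}{n}\,a+\frac{12\nu^2}{pn}+\frac{\Delta^2}{\varepsilon n}.$$

Recall that $\nu\le t+\Delta$, $t=p\sqrt c\,n$, $\varepsilon\le p\le1$ and $1/n\le\sqrt c$. Hence the coefficient of $a$ is at most $2\sqrt c\,T_i+3\sqrt c\,\Delta$. The last two terms add up to at most $24cnp+25\sqrt c\,\Delta^2/\varepsilon$.

On the left, put $u=q/(\sqrt c\,n)$. By (2.6), $u\ge(1-3p)T_i-p$, and so

$$q^2/n=cnu^2\ge cn(2u-1)\ge cn(2T_i-1)-cnp(6T_i+2).$$

Thus, for every $i\ge2$,

$$\begin{aligned}\|\hat f_i-f\|^2+cn_i(2T_i-1)\le{}&b+2\sqrt c\,aT_i+cn_ip_i(26+6T_i)\\&+\sqrt c\,(3a\Delta_i+25\Delta_i^2/\varepsilon).\end{aligned}\tag{3.8}$$

*Step 4: stopping.* Let $D$ be any bound on $\max_{k\le M}|A_k|^2$, so that $q_i\le3.1\sqrt D$. If $i\ge10$ and $T_i>1$, then $q_i>\sqrt c\,n_i/2$. Therefore

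$$\tau\le10n_1+7\sqrt{D/c}.\tag{3.9}$$

Average (3.8) over the stages $\hat\imath-1$ and $\hat\imath$, with weights $\vartheta$ and $1-\vartheta$. The average of $T_i$ is 1. The average of $n_i(2T_i-1)$ is

$$\tau-n_1\vartheta(2T_{\hat\imath-1}-1)\ge\tau-2n_1.$$

At both stages, $n_ip_i\le n_1+\varepsilon\tau$. By convexity of the loss,

$$\|\hat f-f\|^2+c\tau\le R_c^*(f)+32\varepsilon c\tau+34cn_1+\sqrt c\sum_{i\ge2}(3a\Delta_i+25\Delta_i^2/\varepsilon).$$

Taking expectations and using (3.6), we obtain

$$R_c(f)\le R_c^*(f)+3\varepsilon\sqrt c\,a+32\varepsilon cE_f\tau+C\sqrt{c\ell}.\tag{3.10}$$

The right side is finite by (3.9). To get (2.1), use $2\sqrt c\,a\le R_c^*(f)$, $cE_f\tau\le R_c(f)$ and $(1+1.5\varepsilon)/(1-32\varepsilon)\le1+\delta$. To get (2.2), insert (3.9) and $a\le\sqrt D$ into (3.10), and use $\varepsilon\sqrt D\le1$. □

Several lower bounds rest on the following form of Ingster's second moment argument.

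**Lemma 3.1.** *Let $R_{c,m}(0)\le r$ with $r>0$, and put $N=\lfloor4r/c\rfloor$. Let $\mu$ be a finitely supported prior such that $\|f\|^{2m}\ge4^{m+1}r$ on its support and*

$$\iint e^{N\langle f,f'\rangle}\,d\mu(f)\,d\mu(f')\le2.\tag{3.11}$$

*Then $R_{c,m}(f)\ge4^{-m-1}\|f\|^{2m}$ for some $f$ in the support of $\mu$.*

**Proof.** The event $\Omega=\{\tau\le N,\ \|\hat f\|^{2m}\le4r\}$ depends only on the first $N$ observations. By Markov's inequality, $P_0(\Omega)\ge3/4$.

The left side of (3.11) is the second moment under $P_0$ of the likelihood ratio of the mixture $P_\mu$ for these observations. So the total variation distance is at most $1/2$, and $P_f(\Omega)\ge1/4$ for some $f$ in the support. On $\Omega$ we have $\|\hat f-f\|\ge\|f\|/2$. □

If $\mu$ gives independent random signs to $d$ coefficients of size $\sqrt{e/d}$, then the left side of (3.11) is

$$\cosh^d(Ne/d)\le\exp\{N^2e^2/(2d)\}.\tag{3.12}$$

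**Proof of Theorem 2.2.** (i) We treat $M$ and $D$ separately.

First take the zero operator and the projections on $\varphi_1,\dots,\varphi_{M-1}$. Put $\rho=\sqrt{c\ln M}$. Since $R_c^*(0)=0$, the supremum in (i) exceeds $r=\rho/512$ unless $R_c(0)\le r$.

In the latter case, let $\mu$ be uniform on the signals $\sqrt{128\rho}\,\varphi_k$, $k<M$. Then $128\rho N\le\ln M$, and the left side of (3.11) equals $1+(e^{128\rho N}-1)/(M-1)\le2$. By Lemma 3.1, one of these signals has $R_c(f)\ge8\rho$, while $2R_c^*(f)\le4\sqrt c\le5\rho$. In both cases the supremum is at least $\rho/512$.

Next let $d=\lceil D\rceil$ and $n^\circ=\sqrt{d/c}$, and let $\Pi$ be the projection on the first $d$ coordinates. For $h\in[\frac12,1)$, let $\mu_h$ make these coordinates independent $N(0,1/(hn^\circ))$ and the others zero.

The operator $A=(1-h)\Pi$ has $|A|^2\le D$, and the $\mu_h$-mean of $\|Af-f\|^2+2\sqrt c\,|A|$ is $(2-h)\sqrt{cd}$. After $n$ observations, the total posterior variance is the nonrandom number $d/(n+hn^\circ)$. Hence every procedure satisfies

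$$\int R_c\,d\mu_h\ge\sqrt{cd}\,\big[2-h+E_{\mu_h}\psi(\tau/n^\circ+h)\big],\qquad\psi(x)=(x-1)^2/x.\tag{3.13}$$

Take the family $\{0,\Pi/2\}$, with repetitions, and $h=\frac12$. Suppose that the supremum in (i) is at most $r=\frac14\sqrt{c\ln(1/\delta)}$, and put $N=\lfloor2r/c\rfloor$. Then $P_0(\tau\le N)\ge\frac12$ and $N/n^\circ\le\frac14$.

The densities $\phi_0$ of $N(0,1)$ and $\phi_x$ of $N(0,1+x)$ satisfy

$$\int\phi_0^2/\phi_x=(1+x)(1+2x)^{-1/2}\le e^{x^2/2}.$$

With $x=2N/n^\circ$, the Cauchy–Schwarz inequality gives

$$P_{\mu_h}(\tau\le N)\ge\tfrac14e^{-dx^2/2}=\tfrac14e^{-2cN^2}\ge\tfrac14\sqrt\delta.$$

On this event $\psi(\tau/n^\circ+h)\ge1/12$. By (3.13), the supremum is at least $\sqrt{cd}\,(\sqrt\delta/48-3\delta/2)$. Since $\sqrt d\ge1/\delta$, this exceeds $r$ once $\delta$ is below an absolute constant $\delta_0$, which is a contradiction.

Thus the second family gives the lower bound $r$ when $\delta<\delta_0$. When $\delta\ge\delta_0$, we have $\ln D\le C\ln M$. The better of the two families proves (i).

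(ii) Put $\zeta=d^{-1/6}/8$, $h=\frac12$ and $h'=\frac12+2\zeta$. Take the family $\{0,(1-h)\Pi,(1-h')\Pi\}$, and let $N$ be the size of the first stage. If $cN>\sqrt c\,d^{1/6}$, the claim follows at $f=0$.

Otherwise, the Kullback–Leibler divergence between the laws of the first stage under $\mu_h$ and $\mu_{h'}$ is at most

$$\frac d4\Big[\frac N{n^\circ}\Big(\frac1h-\frac1{h'}\Big)\Big]^2\le16c\zeta^2N^2\le\frac14.$$

So their total variation distance is at most $\frac12$.

The event $\{\tau/n^\circ\le\frac12-\zeta\}$ is determined by the first stage. On it, $\psi(\tau/n^\circ+h)\ge\zeta^2$. On its complement, $\psi(\tau/n^\circ+h')\ge\zeta^2/2$. By (3.13), the means of $R_c-R_c^*$ under the two priors add up to at least $\sqrt{cd}\,\zeta^2/4=\sqrt c\,d^{1/6}/256$. □

For fixed $m$, write $S_\alpha=2m\alpha+2\alpha+1$. The value $V_{c,m}(\alpha,Q)$ is a constant multiple of $c^{2m\alpha/S_\alpha}$. The constant is continuous in $Q$ and tends to zero with $Q$. The minimizer in (2.3) has order $c^{-(2\alpha+1)/S_\alpha}$. The next lemma adapts Pinsker's argument to the total risk.

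**Lemma 3.2.** *Fix $m\ge1$, $\alpha>0$ and $Q>0$. Let $N$ be the minimizer in* (2.3), *and let $c\to0$.*

(i) *Some nonincreasing filter $\lambda$ with values in $[0,1]$ satisfies*
$$\sup_{f\in\mathscr F(\alpha,Q)}\sum_j(1-\lambda_j)^2\theta_j^2+|\lambda|^2/N\le(1+o(1))PN^{-2\alpha/(2\alpha+1)}.$$

(ii) *Every procedure satisfies $\sup_{f\in\mathscr F(\alpha,Q)}R_{c,m}(f)\ge(1+o(1))V_{c,m}(\alpha,Q)$.*

**Proof.** Define $J$ by $\alpha\pi^{2\alpha}J^{2\alpha+1}=(\alpha+1)(2\alpha+1)QN$. Then

$$PN^{-2\alpha/(2\alpha+1)}=\frac{\alpha J}{(\alpha+1)N}.$$

The filter $\lambda_j=(1-s_j^{1/2}(\pi J)^{-\alpha})_+$ has squared bias at most $Q(\pi J)^{-2\alpha}$, and $|\lambda|^2\sim2\alpha^2J/[(\alpha+1)(2\alpha+1)]$. This gives (i).

For (ii), fix $Q'<Q$, and define $P$, $N$ and $J$ with $Q'$ in place of $Q$. Let the $\theta_j$ be independent $N(0,\sigma_j^2)$ with $\sigma_j^2=((J/j)^\alpha-1)_+/N$. Then $\sum s_j\sigma_j^2\to Q'$ and $\max s_j\sigma_j^2\le C/J$. By the bound (3.1) for Gaussian quadratic forms, the prior mass outside $\mathscr F(\alpha,Q)$ is at most $2e^{-J/C}$. Note that $J$ is of the order of a positive power of $1/c$.

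Modify the procedure so that it stops at time $\lceil c^{-2}\rceil$ with the estimate 0 if it has not stopped by then. Also project $\hat f$ on the ball of radius $\sqrt Q$. On $\mathscr F(\alpha,Q)$, this multiplies the risk by at most $1+Q^mc$. By the Cauchy–Schwarz inequality, signals outside the class now contribute $o(V_{c,m})$ to the Bayes risk.

The total posterior variance after $n$ observations is the convex function $H(n)=\sum\sigma_j^2/(1+n\sigma_j^2)$. By Jensen's inequality, the Bayes risk is at least $\inf_{n\ge0}\{H^m(n)+cn\}$. Riemann sums give

$$H(N)\sim PN^{-2\alpha/(2\alpha+1)},\qquad H'(N)\sim-\frac{2\alpha}{2\alpha+1}\,\frac{H(N)}N.$$

By the definition of $N$, it follows that $c'=-(H^m)'(N)\sim c$. The convex function $H^m(n)+c'n$ is minimized at $N$. So the infimum is at least

$$\min(1,c/c')\,\{H^m(N)+c'N\}\sim V_{c,m}(\alpha,Q').$$

Let $Q'\uparrow Q$. □

**Proof of Theorem 2.3.** If $\|f\|^2\le1/c$, then a filter with $|\lambda|^2>c^{-3}$ is worse than the zero filter. Fix $\zeta\in(0,\frac12]$ and round each remaining monotone filter in three steps.

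1. Set the weights below $\zeta$ to zero. At most $c^{-3}\zeta^{-2}$ weights remain.
2. Round the others up to the nearest level $(1+\zeta)^{-l}$, $l\ge0$.
3. At each level, take the number of weights at or above it. If this number is nonzero, increase it to the nearest number of the form $\lfloor(1+\zeta)^i\rfloor$. This multiplies it by at most $1+\zeta$.

The resulting monotone filter $\tilde\lambda$ satisfies

$$0\le1-\tilde\lambda_j\le(1-\lambda_j)/(1-\zeta),\qquad|\tilde\lambda|^2\le(1+\zeta)^3|\lambda|^2.\tag{3.14}$$

The number of levels depends only on $\zeta$, and each level has at most $C_\zeta\ln(1/c)$ possible counts. So the rounded filters form a family with $\ln M\le C_\zeta\ln\ln(1/c)$. Take $\zeta$ to be a small multiple of $\delta$ and apply (2.1) with $\zeta$ in place of $\delta$. This proves the inequality in (i).

Now let $\zeta\to0$ so slowly, as $c\to0$, that $\ln(M/\zeta)\le\ln(1/c)$ eventually. Denote the resulting family by $\mathscr N_c$. By (2.1), (3.14) and Lemma 3.2(i), the maximal total risk over $\mathscr F(\alpha,Q)$ is at most

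$$(1+o(1))V_{c,1}(\alpha,Q)+C\sqrt{c\ln(1/c)}.$$

Since $2\alpha/(4\alpha+1)<\frac12$, this proves (ii).

It remains to show that the remainder in (i) is needed. Suppose that $R_c\le2R_c^{\rm mon}+r$ on the unit ball, where $r=\kappa\sqrt{c\ln\ln(1/c)}$. Choose $d$ uniformly among the powers of 2 in $[c^{-1/4},c^{-1/2}]$. Give $\theta_{d+1},\dots,\theta_{2d}$ equal sizes and random signs, with total energy $128\sqrt{cd}$.

Different blocks are orthogonal. By (3.12), the left side of (3.11) is at most $1+Ce^{CcN^2}/\ln(1/c)$, which is below 2 for small $\kappa$ and $c$. Lemma 3.1 then gives a signal with $R_c(f)\ge8\sqrt{cd}$. But $R_c^{\rm mon}(f)\le2\sqrt{2cd}$ and $r=o(\sqrt{cd})$, which is a contradiction. □

**Proof of Theorem 2.4.** Cross-multiplication shows that (1.4) is equivalent to

$$(2\gamma+\tfrac12)/S_\gamma<(2\beta+1)/S_\beta.\tag{3.15}$$

*Necessity.* Suppose that (3.15) fails and that a sharp procedure exists. The zero signal belongs to $\mathscr F(\beta,Q)$ for every $Q$, so $R_{c,m}(0)\le r$ for some positive $r=o(c^{2m\beta/S_\beta})$. In Lemma 3.1 we then have

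$$N=o(c^{-(2\beta+1)/S_\beta})=o(c^{-(2\gamma+1/2)/S_\gamma}).$$

Fix $\omega>0$ and put $e=\omega c^{2\gamma/S_\gamma}$. Let $d$ be the largest integer with $s_de\le1$; it has order $c^{-1/S_\gamma}$. The prior in (3.12), placed on the first $d$ coordinates, is supported by $\mathscr F(\gamma,1)$. Moreover, $N^2e^2/d\to0$ and $r=o(e^m)$.

By Lemma 3.1, the maximal risk over $\mathscr F(\gamma,1)$ is eventually at least $4^{-m-1}\omega^mc^{2m\gamma/S_\gamma}$. Since $\omega$ is arbitrary, this contradicts sharpness.

*Sufficiency.* Put $g=\ln(1/c)$ and take a pilot sample of size $n_0=\lceil c^{-(2\beta+1)/S_\beta}/g\rceil$. Consider the levels $e$ and cutoffs $J(e)$ given by

$$g^{-1}c^{2\beta/S_\beta}\le e\le gc^{2\gamma/S_\gamma},\qquad J(e)=\lceil ge^{m+1}/c\rceil.$$

Uniformly over these levels, $\sqrt{J(e)}/e\le Cg^{m/2}c^{-(2\gamma+1/2)/S_\gamma}$. So (3.15) implies

$$g^3\sqrt{J(e)}/n_0=o(e).\tag{3.16}$$

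For $\lambda\in\mathscr N_c$, put $b_e(\lambda)=\sum_{j\le J(e)}(1-\lambda_j)^2\theta_j^2$. Define $\hat b_e(\lambda)$ by replacing $\theta_j^2$ with $\langle Y_{n_0},\varphi_j\rangle^2-1/n_0$. Apply (3.1) with $y=g$ to the at most $c^{-C}$ pairs $(\lambda,J(e))$. Outside an event of probability $c^{-C}e^{-g^2}$, we have for all $\lambda$ and $e$

$$|\hat b_e(\lambda)-b_e(\lambda)|\le C\big[b_e(\lambda)/g+g^3\sqrt{J(e)}/n_0\big]=o(1)\,[b_e(\lambda)+e].\tag{3.17}$$

Consider the pairs $(\lambda,n)$ with $\lambda\in\mathscr N_c$ and an integer $n\in[n_0,1/c]$. Say that a pair *passes* at level $e$ if

$$\big(\hat b_e(\lambda)_++|\lambda|^2/n\big)^m+cn\le e^m.$$

Select a pair $(\hat\lambda,\hat n)$ for which the supremum of the failed levels is smallest, with $\sup\emptyset=0$. Take $\hat n$ new observations, apply $\hat\lambda$ to their average, and stop.

Fix $\alpha\in[\gamma,\beta]$, $Q>0$ and $\kappa>0$, and write $V=V_{c,m}(\alpha,Q)$. All bounds below are uniform over $\mathscr F(\alpha,Q)$. Suppose first that (3.17) holds.

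Round the filter of Lemma 3.2(i) as in (3.14), and pair it with $n=\lceil N\rceil$, where $N$ is the minimizer in (2.3). For small $c$, this pair passes at every level with $e^m\ge(1+\kappa)V$. Hence the selected pair passes at the level $e$ defined by $e^m=(1+2\kappa)V$.

At this level $J(e)$ has order $gc^{-1/S_\alpha}$, and so

$$\sum_{j>J(e)}\theta_j^2\le CJ(e)^{-2\alpha}=o(e).$$

Together with (3.17), this shows that the conditional MISE $\hat e=\sum(1-\hat\lambda_j)^2\theta_j^2+|\hat\lambda|^2/\hat n$ satisfies

$$\hat e^{\,m}+c\hat n\le(1+2\kappa+o(1))V.$$

Given the pilot sample, $\|\hat f-f\|$ is a Lipschitz function of a standard Gaussian vector, with constant at most $n_0^{-1/2}$. By Gaussian concentration, its conditional moment of order $2m$ is at most $(\hat e^{1/2}+Cn_0^{-1/2})^{2m}$. Here $1/n_0=o(V^{1/m})$ by (3.16). The pilot sample costs $cn_0=o(V)$.

Finally, when (3.17) fails, the conditional total risk is at most $Cc^{-3m}$, so this event contributes $o(V)$. Since $\kappa$ is arbitrary, the procedure is sharp. □

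**Proof of Proposition 2.1.** Fix $\omega>0$. In Lemma 3.1 take $m=1$ and $r=\kappa c^{7/15}$, which bounds $R_c(0)$ for any fixed $\kappa>0$ and small $c$. Put $k=\lceil N\omega c^{2/5}\rceil$ and $h=\lfloor N/k^3\rfloor$.

Split the first $kh$ coordinates into $k$ blocks of length $h$. In each block, give one uniformly chosen coordinate the value $\pm N^{-1/2}$ with a random sign. These signals belong to $\mathscr B$, because $k\sqrt{kh/N}\le1$. They also satisfy $\|f\|^2\ge\omega c^{2/5}\ge16r$ for small $c$.

The left side of (3.11) equals $[1+(\cosh1-1)/h]^k\le e^{k/h}$, and $k/h\to64\kappa^3\omega^4$. For small $\kappa$, the lemma gives $\sup_{\mathscr B}R_c\ge\omega c^{2/5}/16$, and $\omega$ is arbitrary. The second assertion follows because $2\alpha/(4\alpha+1)>7/15$ when $\alpha>7/2$. □

**Proof of Theorem 2.5.** Let $A_k$ be convolution with $K_k$, let $Y_n$ be the empirical measure, and put $\eta=Y_n-f$ and $\langle\eta,v\rangle=\int v\,d\eta$. For a convolution operator with kernel $K$, define $|A|=\|K\|_2$ and $\operatorname{tr}A=K(0)$.

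With these definitions, $\|A_k\|\le1$, $\operatorname{tr}(A^*A)=|A|^2$ and $|AB|\le\|A\|\,|B|$, and the operators commute. So the procedure (2.5)–(2.7) and all the algebra in the proof of Theorem 2.1 remain valid. It suffices to verify (3.5). From here on, constants may depend on $L$.

The functions $v_k$ and $(2I-B^*)Bf$ are bounded by $C$. For each such function $v$, Bernstein's inequality gives

$$|\langle\eta,v\rangle|\le C(y\|v\|/\sqrt n+y^2/n)$$

with probability at least $1-2e^{-y^2}$.

Let $K$ be the symmetrized kernel of the operator inside $Z$ in (3.3). Young's inequality and (2.4) yield

$$\|K\|_1\le C,\qquad\|K\|_2\le8(a_j+a_k),\qquad\|K\|_\infty\le C(a_j+a_k)/(\ell\sqrt c).$$

Let $h(x,x')$ be $K(x-x')$ centered in each argument with respect to $f$. The corresponding $Z$ differs from $n^{-2}\sum_{i\ne i'}h(X_i,X_{i'})$ by at most $3L\|K\|_1/n$.

We use the exponential inequality for bounded degenerate $U$-statistics [see Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003)]. It states that, with probability at least $1-Ce^{-y^2}$,

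$$\Big|\sum_{i\ne i'}h(X_i,X_{i'})\Big|\le C\Big[ny(Eh^2)^{1/2}+ny^2\|h\|_{\rm op}+\sqrt n\,y^3\sup_x\big(Eh^2(x,X_1)\big)^{1/2}+y^4\|h\|_\infty\Big].$$

Here $\|h\|_{\rm op}$ is the norm of $h$ as an integral operator on $L_2(f\,dx)$.

Both square roots of second moments are at most $C\|K\|_2$. Also $\|h\|_{\rm op}\le L\|K\|_1$ and $\|h\|_\infty\le4\|K\|_\infty$. Since $\|K\|_2^2\le\|K\|_1\|K\|_\infty$, the third term is at most $C(ny^2+y^4\|K\|_\infty)$. For $y\ge1$ we obtain

$$n|Z|\le C\big(y\|K\|_2+y^2+y^4\|K\|_\infty/n\big).$$

For $n\ge n_1\ge\sqrt{\ell/c}$, it follows that $\nu_n\le C(y+y^4\ell^{-3/2})$ outside an event of probability $CM^2e^{-y^2}$. Taking $y^2$ to be a large multiple of $\ell\sqrt z$ gives (3.5).

This proves (2.1) and (2.2) for the oracle (1.2). The MISE of $\tilde f_{k,n}$ equals $b_k+(a_k^2-\|K_k*f\|^2)/n$, and $\|K_k*f\|^2\le L$. So (1.2) exceeds the oracle risk of Theorem 2.5 by at most $2\sqrt{cL}$, which is absorbed in the remainder. □
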